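# Sensitivity of Deterministic Algorithms to the Initial Guess: Pseudomonotonicity versus Pseudomonotonicity on the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence proofs for pseudomonotone equilibrium problems often use pseudomonotonicity only at the solutions. We show that this weaker hypothesis has an unavoidable cost. We consider unconstrained problems given by a 1-Lipschitz operator on an infinite-dimensional Hilbert space, initial guesses within distance one of a solution, and deterministic algorithms with any prescribed finite number of evaluations. Under the weaker hypothesis, for small $\varepsilon$, every algorithm that reaches residual $\varepsilon$ drives two initial guesses at distance at most $\exp(-c\varepsilon^{-2})$ a constant distance apart on some problem. The order of the exponent is optimal. Moreover, a single output that depends continuously on the initial guess cannot guarantee a residual below an absolute constant. Under full pseudomonotonicity, in contrast, we construct iterates that are $O(\varepsilon^{-2})$-Lipschitz in the initial guess, one of which has residual at most $\varepsilon$.

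**Keywords:** equilibrium problem; pseudomonotone; quasi-pseudocontractive operators; initialization stability; lower bound

## 1. Introduction

Let $H$ be an infinite-dimensional real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. The equilibrium problem [1] asks for a point of

$$EP(f,C)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\}.$$

The bifunction $f$ is *pseudomonotone* if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\qquad\forall x,y\in C, \tag{1}$$

and *pseudomonotone on the solution set* if

$$f(y,z)\le0,\qquad\forall y\in C,\ \forall z\in EP(f,C). \tag{2}$$

Equation (1) implies Equation (2).

Extending a method of Nguyen, Strodiot and Nguyen [3], Yao, Shahzad and Yao [2] gave a projected subgradient algorithm that converges strongly to $P_{EP(f,C)\cap\mathrm{Fix}(S)}[x^0]$, where $S$ is a Lipschitz pseudocontraction. Their hypothesis (f2) is used only in the form of Equation (2), and they close by asking how far pseudomonotonicity can be weakened. Equation (2) is also enough for other projection methods [4] and for the $O(\varepsilon^{-2})$ complexity of the extragradient method [5]. Convergence is known under still weaker conditions [6]. These results suggest that nothing is lost in passing from Equation (1) to Equation (2).

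The limit in [2] is a nonexpansive function of $x^0$. It is therefore natural to ask whether the algorithm can be improved so that its iterates also depend mildly on $x^0$.

Such questions have been studied for convex and monotone problems. Attia and Koren [7] proved that Nesterov's method is exponentially sensitive to its initial point, and Sanz-Serna and Zygalakis [8] found a Runge–Kutta scheme that fails to be contractive for arbitrarily small stepsizes. Those are defects of particular methods. For smooth convex minimization and convex–concave minimax problems, suitable methods turn an initial error $\delta$ into a deviation $O(\delta)$, and this is optimal [9,10]. We know of no earlier sensitivity bound that separates Equations (1) and (2).

We take $C=H$ and $f(x,y)=\langle Ax,y-x\rangle$ with $A$ 1-Lipschitz, and we start within distance one of a solution. For deterministic algorithms with any prescribed number of evaluations, we prove the following.

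(i) Under Equation (2), reaching $\|Ax^k\|\le\varepsilon$ at some iterate forces a worst-case amplification of initial errors by $\exp(\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$. More evaluations do not help.

(ii) Under Equation (2), a last iterate that is continuous in $x^0$ has no uniform rate of convergence. For monotone $A$, the extragradient method has such a rate [12].

(iii) Under Equation (1), the amplification in (i) can be reduced to $O(\varepsilon^{-2})$.

Our building block is a chain of hidden random directions, a device from oracle complexity [13,14]. The new step is to merge two correlated chains into one problem. It rests on the principle, familiar from work on common randomness [15], that holders of two correlated random strings cannot agree on a substantial part of them.

Section 2 fixes the model and proves three lemmas. Section 3 contains the two lower bounds and the stable algorithm. Section 4 applies them to the setting of [2], and Section 5 concludes.

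## 2. Notations and Lemmas

We use the following symbols.

- $[t]=\min\{1,\max\{0,t\}\}$ and $t_+=\max\{0,t\}$.
- $Z(A)=\{z:Az=0\}$. This is $EP(f,H)$ for $f(x,y)=\langle Ax,y-x\rangle$.
- $D(A)=\{x:\|x-z\|\le1\text{ for some }z\in Z(A)\}$.
- $\mathcal Q$ is the class of 1-Lipschitz $A:H\to H$ with $Z(A)\neq\emptyset$ that satisfy Equation (2), that is, $\langle Ay,y-z\rangle\ge0$ for $y\in H$ and $z\in Z(A)$.
- $\mathcal P\subset\mathcal Q$ consists of the operators that satisfy Equation (1), that is, $\langle Ay,y'-y\rangle\ge0$ implies $\langle Ay',y'-y\rangle\ge0$.
- $\mathcal Q_0\subset\mathcal Q$ consists of the operators such that $\langle Ay,y-z\rangle\ge\|Ay\|^2$ for $y\in H$ and $z\in Z(A)$, and $A=P_EAP_E$ for some finite-dimensional subspace $E$.

A *method with $N$ steps* is a list of arbitrary maps $\Phi_k:H^{k+1}\to H$, $1\le k\le N$. Its *run* on $(A,x)$ consists of the points

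$$x^0=x,\qquad x^k=\Phi_k(x^0,Ax^0,\dots,Ax^{k-1}),$$

also written $x^k(A,x)$. No continuity, measurability or linear span condition is imposed.

A fixed set of indices is designated as *reported*; the other points are auxiliary. On a class $\mathcal A$, the method is

- *$\varepsilon$-accurate* if, for all $A\in\mathcal A$ and $x\in D(A)$, some reported point satisfies $\|Ax^k\|\le\varepsilon$;
- *$K$-stable* if, for all $A\in\mathcal A$ and all reported $k$, the map $x^k(A,\cdot)$ is $K$-Lipschitz on $D(A)$.

Let $K(\mathcal A,\varepsilon)$ be the infimum of the $K$ for which an $\varepsilon$-accurate, $K$-stable method exists, with any $N$.

**Remark 1.** Let $A=P_EAP_E$ be $\Lambda$-Lipschitz, with $\dim E<\infty$ and $\Lambda\ge4$. Suppose that $Z(A)\ne\emptyset$ and $\langle Ay,y-z\rangle\ge\frac14\|Ay\|^2$ for $z\in Z(A)$. For $D>0$, the operator $\tilde Ay=A(Dy)/(\Lambda D)$ then belongs to $\mathcal Q_0$. The run of a method on $(\tilde A,x/D)$, multiplied by $D$, is the run of another method on $(A,x)$. We call the latter the *$(\Lambda,D)$-rescaled method*.

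The first lemma is the classical estimate for the extragradient method [11,5].

**Lemma 1.** *$K(\mathcal Q,\varepsilon)\le\exp(3\varepsilon^{-2})$.*

**Proof.** Put $y=x-\frac12Ax$ and $Tx=x-\frac12Ay$. For $z\in Z(A)$ we have $\langle Ay,x-z\rangle\ge\frac12\langle Ay,Ax\rangle$. Hence

$$\|Tx-z\|^2-\|x-z\|^2\le\tfrac14\big(\|Ay-Ax\|^2-\|Ax\|^2\big)\le-\tfrac3{16}\|Ax\|^2.$$

For $x\in D(A)$, one of the points $T^kx$ with $0\le k\le16/(3\varepsilon^2)$ therefore has residual at most $\varepsilon$. The map $T$ is $\frac74$-Lipschitz, and $\frac{16}3\log\frac74<3$. $\square$

**Lemma 2.** *Let $|\cdot|$ be a seminorm on $H$, and let $A_1,A_2:(H,|\cdot|)\to H$ be $\Lambda$-Lipschitz. Let $X_1,X_2$ be nonempty finite sets such that*

$$\|A_1y-A_2y\|\le c\,|y-y'|,\qquad\forall y\in X_1,\ y'\in X_2.$$

*Put $d_i(y)=\min_{s\in X_i}|y-s|$ and $\alpha=d_2/(d_1+d_2)$, with $\alpha=\frac12$ where $d_1+d_2=0$. Then $A=\alpha A_1+(1-\alpha)A_2$ is $(3\Lambda+c)$-Lipschitz for $|\cdot|$, and $Ay=A_iy$ whenever $d_i(y)=0$.*

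**Proof.** Comparing $y$ with its nearest points in $X_1$ and $X_2$ gives

$$\|A_1y-A_2y\|\le(2\Lambda+c)(d_1+d_2)(y). \tag{3}$$

Thus the value of $\alpha$ is immaterial where $d_1+d_2=0$, and the last assertion follows. Next,

$$Ay-Ay'=\alpha(y)(A_1y-A_1y')+(1-\alpha(y))(A_2y-A_2y')+(\alpha(y)-\alpha(y'))(A_1y'-A_2y').$$

If $d_1+d_2$ vanishes at $y$ or $y'$, we may take $\alpha(y)=\alpha(y')$. Otherwise, since the $d_i$ are 1-Lipschitz, $|\alpha(y)-\alpha(y')|\le|y-y'|/(d_1+d_2)(y')$. Now apply Equation (3) at $y'$. $\square$

The Jacobian of a pseudomonotone map is positive semidefinite on the hyperplane orthogonal to its value [16]. We need a finite-difference form of this fact.

**Lemma 3.** *Let $B:H\to H$ be pseudomonotone and $\kappa$-Lipschitz, and let $\|By\|=1$. Then*

$$\langle By'-By,y'-y\rangle\ge-2\kappa\,|\langle By,y'-y\rangle|\,\|y'-y\|,\qquad\forall y'\in H.$$

**Proof.** Put $b=\langle By,y'-y\rangle$ and $y''=y'-bBy$. Then $\langle By,y''-y\rangle=0$ and $\|y''-y\|\le\|y'-y\|$. The left-hand side equals

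$$\langle By'-By'',y'-y\rangle+\langle By''-By,y''-y\rangle+b\langle By''-By,By\rangle.$$

The middle term is nonnegative by pseudomonotonicity. Each of the other two is at least $-\kappa|b|\,\|y'-y\|$. $\square$

## 3. Main Results

We first give one construction that yields both lower bounds, and then turn to the class $\mathcal P$. Fix a method with $N$ steps. We make no attempt to optimize absolute constants.

**Assumptions:**

- (B1): $h=1600(N+1)$, $m\ge h$ is an integer, $M=m+N+1$, and $R=12\sqrt M$;
- (B2): $a_k=1$ for $1\le k\le m$, and $a_k=(N+1)^{-1/2}$ for $m<k\le M$;
- (B3): $0<\theta_1\le\dots\le\theta_M\le\frac1{20}$ and $\theta_{k+1}\le2\theta_k$;
- (B4): $E=E_1\oplus\dots\oplus E_M\subset H$ is an orthogonal sum of $n$-dimensional subspaces with fixed orthonormal bases, where $n$ will be chosen large.

Write $|y|=\|P_Ey\|$. A *frame* is a list $u=(u_1,\dots,u_M)$ in which $u_k\in E_k$ has all its coordinates equal to $\pm n^{-1/2}$. Put $t_0^u\equiv3$ and $t_k^u(y)=\langle y,u_k\rangle/a_k$, and define

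$$G_uy=\sum_{k=1}^Ma_k\,[t^u_{k-1}(y)-1]\,[3-t_k^u(y)]\,u_k, \tag{4}$$

$$Qy=(1-R/|y|)_+P_Ey,\qquad\chi(y)=[2-|y|/R],\qquad A_uy=Qy-\chi(y)G_uy.$$

Here $Qy=0$ if $|y|=0$, so that $\|Qy\|=(|y|-R)_+$. Finally, set

$$Z_u=\{z:|z|\le R,\ t_k^u(z)\ge3\ \ \forall k\},\qquad x_u=3\sum_{k\le h}u_k,$$

and let $X_u$ be the set of points of the run on $(A_u,x_u)$.

The first $h$ links of the chain prevent the method from discarding its initial guess. The links from $h+1$ to $m$ will amplify the initial error. The last $N+1$ links keep exact solutions out of reach.

**Proposition 1.** *For every frame $u$, the following hold.*

*(i) $A_u$ is 4-Lipschitz for $|\cdot|$.*

*(ii) $Z(A_u)=Z_u$, and $\langle A_uy,y-z\rangle\ge\frac12\|A_uy\|^2$ for $y\in H$ and $z\in Z_u$.*

*(iii) If $\|A_uy\|\le\frac15$, then $|y|\le R+1$ and $t_k^u(y)>2$ for all $k\le m$.*

**Proof.** (i) Since the $a_k$ do not increase, the $k$th coefficient in Equation (4) changes between $y$ and $y'$ by at most $|\langle y-y',u_{k-1}\rangle|+|\langle y-y',u_k\rangle|$, where $u_0=0$. So $G_u$ is 2-Lipschitz. Also $\|G_uy\|\le\sqrt M$, and $\chi$ is $R^{-1}$-Lipschitz. The map $Q$ is 1-Lipschitz, because on $E$ it is the identity minus the projection onto a ball.

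(ii) For $z\in Z_u$, the inequality $[3-t](3-t)\ge[3-t]^2$ and the definition of $Q$ give

$$\langle-\chi(y)G_uy,y-z\rangle\ge\|\chi(y)G_uy\|^2,\qquad\langle Qy,y-z\rangle\ge\|Qy\|^2. \tag{5}$$

Adding them proves the stated inequality. The set $Z_u$ contains $3\sum_ka_ku_k$, and $A_u$ vanishes on $Z_u$. Conversely, if $A_uy=0$, then Equation (5) gives $|y|\le R$ and $G_uy=0$. Induction on $k$ then gives $t_k^u(y)\ge3$.

(iii) We first observe that

$$g\in E,\quad|z|\le R/2,\quad\langle g,y-z\rangle\le0\quad\Longrightarrow\quad\|Qy\|\le3\|Qy-g\|,\quad\|g\|\le4\|Qy-g\|. \tag{6}$$

This is trivial for $|y|\le R$. For $|y|>R$ it follows from

$$\|Qy-g\|\,(|y|+R/2)\ge\langle Qy,y-z\rangle\ge\|Qy\|\,(|y|-R/2).$$

Apply Equation (6) with $g=\chi(y)G_uy$ and $z=3\sum_ka_ku_k$. If $\|A_uy\|\le\frac15$, we obtain $|y|\le R+1$, hence $\chi(y)\ge\frac{11}{12}$, and hence $\|G_uy\|<1$. A first index $k\le m$ with $t_k^u(y)\le2$ would have coefficient $1$ in Equation (4), which is impossible. $\square$

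**Proposition 2.** *For large $n$, there are frames $u,v$ and an index $1\le j\le h/2$ with the following properties, where $\vartheta_k=0$ for $k\le j$ and $\vartheta_k=\theta_k$ for $k>j$.*

*(a) $\vartheta_k\le\|u_k-v_k\|\le3\vartheta_k$ for all $k$.*

*(b) If $y\in X_u$ and $|y|\le2R$, then $|t_k^v(y)-(1-2\vartheta_k^2)t_k^u(y)|\le\vartheta_k^2/4$ for all $k$. The same holds with $u$ and $v$ exchanged.*

*(c) $X_u\cap Z_u=\emptyset$ and $X_v\cap Z_v=\emptyset$.*

*(d) If $y\in X_u$ and $t_j^u(y)\ge\frac12$, then $t_k^u(y)\ge\frac12$ for some $j<k\le h$.*

**Proof.** Choose $u$ and $j$ uniformly and independently. Obtain $v_k$ by flipping each coordinate of $u_k$ independently with probability $\vartheta_k^2$. The probability space is finite. Given $j$, the pairs $(u,v)$ and $(v,u)$ have the same law. We show that (a)–(c) hold with probability tending to one as $n\to\infty$.

Property (a) follows from the law of large numbers.

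For (b), condition on $j$ and $u$, which fixes $X_u$. For $y\in X_u$, the variable $\langle y,v_k\rangle$ has mean $(1-2\vartheta_k^2)\langle y,u_k\rangle$ and variance at most $|y|^2/n$. It is constant if $k\le j$. Apply Chebyshev's inequality to the at most $(N+1)M$ pairs $(y,k)$, and then use symmetry.

For (c), run the method from $y^0=x_u$, but answer the query $y^i$ using only the terms $k\le m+i+1$ of Equation (4). Then $y^i$ depends only on $u_1,\dots,u_{m+i}$. By Chebyshev's inequality, with probability tending to one, each $i\le N$ satisfies

$$|y^i|>2R\qquad\text{or}\qquad t_k^u(y^i)\le1\ \text{ for all }k>m+i.$$

On this event the omitted terms contribute nothing, so $X_u=\{y^0,\dots,y^N\}$. None of these points lies in $Z_u$, because $M>m+N$. The same argument applies to $v$.

Finally, (d) fails only if $j$ is the largest $k\le h$ with $t_k^u(y)\ge\frac12$ for some $y\in X_u$. Given $u$, this excludes at most $N+1$ of the $h/2$ values of $j$. So (d) fails with probability at most $1/800$. $\square$

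Fix such $n,u,v,j$, and put

$$I(y)=\{k\ge1:t_k^u(y)\ge\tfrac12\},\qquad\Sigma(y)=\sum_{k\in I(y)}a_k^2\vartheta_k^2,\qquad\sigma^2=\sum_{k\le h}\theta_k^2.$$

**Proposition 3.** *If $y\in X_u$, $y'\in X_v$ and $|y|,|y'|\le2R$, then*

$$|y-y'|^2\ge\tfrac1{36}\Sigma(y),\qquad\|A_uy-A_vy\|^2\le80\,\Sigma(y). \tag{7}$$

**Proof.** Let $k\in I(y)$ with $k>j$. If $t_k^v(y')\ge0$, then (b) gives

$$\frac{\langle y-y',u_k-v_k\rangle}{a_k}=(t_k^u-t_k^v)(y)+(t_k^v-t_k^u)(y')\ge2\vartheta_k^2\big(t_k^u(y)+t_k^v(y')\big)-\frac{\vartheta_k^2}2\ge\frac{\vartheta_k^2}2.$$

If $t_k^v(y')<0$, then (b) gives $t_k^u(y')\le\frac14$, so $\langle y-y',u_k\rangle\ge a_k/4$. In both cases, using (a), we get $\|P_{E_k}(y-y')\|\ge a_k\vartheta_k/6$. Summing the squares proves the first inequality.

For the second, we claim that each of the functions $[t-1]$ and $[3-t]$ changes by at most $\vartheta_k/2$ between $t=t_k^u(y)$ and $t=t_k^v(y)$. Indeed, by (b):

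- if $0\le t_k^u(y)\le4$, the two arguments differ by at most $9\vartheta_k^2\le\vartheta_k/2$;
- if $t_k^u(y)>4$, both arguments exceed $3$;
- if $t_k^u(y)<0$, both are less than $1$.

Together with (a), this bounds the $E_k$-component of $G_uy-G_vy$ by $4a_k\vartheta_k$. The component vanishes for $k\le j$. It also vanishes if $k\ge2$ and $k-1\notin I(y)$, because then $t_{k-1}^u(y)$ and $t_{k-1}^v(y)$ are at most $1$. Therefore

$$\|A_uy-A_vy\|^2\le16\sum_{k\in I(y),\ j\le k<M}a_{k+1}^2\theta_{k+1}^2.$$

By (B2) and (B3), the terms with $k>j$ sum to at most $4\Sigma(y)$. If the term $k=j$ is present, it is at most $\Sigma(y)$ by (d). $\square$

**Proposition 4.** *There is an operator $A=\alpha A_u+(1-\alpha)A_v$, with $\alpha:H\to[0,1]$, that is 66-Lipschitz for $|\cdot|$ and has the following properties.*

*(i) $A=A_u$ on $X_u$ and $A=A_v$ on $X_v$. In particular, the runs on $(A,x_u)$ and $(A,x_v)$ are those on $(A_u,x_u)$ and $(A_v,x_v)$.*

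*(ii) $Z(A)=Z_u\cap Z_v$, and $\langle Ay,y-z\rangle\ge\frac12\|Ay\|^2$ for $y\in H$ and $z\in Z(A)$.*

*(iii) The point $z^*=\sum_k3a_ku_k/\langle u_k,v_k\rangle$ lies in $Z(A)$, and*

$$|z^*|\le R/2,\qquad\|z^*-x_u\|^2\le\sigma^2+10(m-h+1),\qquad\|x_u-x_v\|\le9\sigma.$$

**Proof.** For $y\in X_u$ and $y'\in X_v$ we have $\|A_uy-A_vy\|\le54|y-y'|$. When $|y|,|y'|\le2R$, this follows from Equation (7). Otherwise the 8-Lipschitz map $A_u-A_v$ vanishes at $y$ or at $y'$. Lemma 2 now gives $A$, its Lipschitz constant, and (i). Let $d_u,d_v$ denote the distance functions of that lemma.

By (a), $1-\frac92\vartheta_k^2\le\langle u_k,v_k\rangle\le1$. Hence

$$3\le3/\langle u_k,v_k\rangle\le3+\vartheta_k<\sqrt{10}.$$

This and (a) give the three estimates in (iii). Since $t_k^u(z^*)\ge3$ and $t_k^v(z^*)=3$, we have $z^*\in Z_u\cap Z_v$.

For $z\in Z_u\cap Z_v$ we have $Az=0$ and, by Proposition 1,

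$$\langle Ay,y-z\rangle\ge\tfrac12\big(\alpha(y)\|A_uy\|^2+(1-\alpha(y))\|A_vy\|^2\big)\ge\tfrac12\|Ay\|^2.$$

Suppose that $Ay=0$. By (c), $d_u(y)$ and $d_v(y)$ are positive, so $0<\alpha(y)<1$. The last display then gives $y\in Z_u\cap Z_v$. $\square$

**Theorem 1.** *Let $0<\varepsilon\le1/2000$. For every method, with any number of steps, there are $A\in\mathcal Q_0$ and $x,x'\in D(A)$ with*

$$\|x-x'\|\le2^{-(2000\varepsilon)^{-2}}$$

*such that every point $y$ of the run on $(A,x)$ with $\|Ay\|\le\varepsilon$ is at distance at least $1/720$ from every point of the run on $(A,x')$. Consequently,*

$$\tfrac1{720}\,2^{(2000\varepsilon)^{-2}}\le K(\mathcal Q_0,\varepsilon)\le K(\mathcal Q,\varepsilon)\le\exp(3\varepsilon^{-2}).$$

**Proof.** Let $l=\lfloor(2000\varepsilon)^{-2}\rfloor\ge1$ and $D=6\sqrt l$. Apply Propositions 2–4 to the $(66,D)$-rescaled method, with

$$m=h+2l,\qquad\theta_k=\tfrac1{20}\min\{1,2^{k-h-l}\}.$$

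Then $\sigma^2\le4^{-l}/300$. Hence $\|x_u-x_v\|\le0.6\cdot2^{-l}$ and $\|z^*-x_u\|^2\le31l$. Both initial guesses therefore lie within distance $D$ of $z^*$.

Let $y\in X_u$ satisfy $\|Ay\|\le66D\varepsilon$. Since $66D\varepsilon\le\frac15$, Proposition 1(iii) gives $|y|\le R+1$ and $\{1,\dots,m\}\subset I(y)$. Thus $\Sigma(y)\ge l/400$. For every $y'\in X_v$ it follows that

$$\|y-y'\|\ge\sqrt l/120=D/720.$$

For $|y'|\le2R$ this is Equation (7). For $|y'|>2R$ it follows from $|y-y'|\ge R-1$.

By Remark 1, the operator $\tilde A$ and the points $x_u/D$ and $x_v/D$ have the required properties; their distance is at most $2^{-l-1}$. The lower bound on $K$ follows by comparing an accurate reported point with the point of the same index in the other run. The upper bound is Lemma 1. $\square$

The method in Lemma 1 reports many points and only guarantees that one of them is accurate. The next theorem shows that no method can replace such a list by a single continuous output.

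**Theorem 2.** *For every $N$ and every method with $N$ steps, there are $A\in\mathcal Q_0$ and a line segment $J\subset D(A)$ such that either $x^N(A,\cdot)$ is discontinuous on $J$, or $\|Ax^N(A,x)\|>10^{-6}$ for some $x\in J$.*

**Proof.** Apply Propositions 2–4 to the $(67,22)$-rescaled method, with $m=h$ and $\theta_k=\theta=2/\sqrt h$. Then $\sigma=2$. By (a) and $j\le h/2$, we have $3\sqrt2\le\|x_u-x_v\|\le18$. The segment $[x_u,x_v]$ thus lies within distance $\sqrt{14}+18<22$ of $z^*$. Define

$$w=\frac{x_u-x_v}{\|x_u-x_v\|},\qquad\beta(y)=\min\{d_u(y),\,d_v(y),\,(1-\langle y,w\rangle)_+\},\qquad A^+y=Ay-\beta(y)w.$$

The operator $A^+$ is 67-Lipschitz for $|\cdot|$. It equals $A$ on $X_u\cup X_v$, so the two runs are unchanged.

*The zeros of $A^+$.* Let $Z^+=\{z\in Z(A):\langle z,w\rangle\ge1\}$. Since $\langle u_k,u_k-v_k\rangle\ge0$,

$$\langle z^*,w\rangle\ge\langle x_u,w\rangle=\tfrac12\|x_u-x_v\|\ge1,$$

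and so $z^*\in Z^+$. For $z\in Z^+$ we have $A^+z=0$ and

$$\langle A^+y,y-z\rangle\ge\tfrac12\|Ay\|^2+\beta(y)^2\ge\tfrac14\|A^+y\|^2.$$

If $A^+y=0$, then $Ay=0$ and $\beta(y)=0$. The functions $d_u,d_v$ are positive on $Z(A)$, so $y\in Z^+$. Hence $Z(A^+)=Z^+$, and Remark 1 applies to $A^+$.

*Accurate points of the two runs lie on opposite sides of $w^\perp$.* Let $s\in X_u$ with $\|As\|\le\frac15$. Proposition 1(iii) and (b) give $t_k^u(s)-t_k^v(s)\ge\frac{15}4\theta^2$ for $j<k\le h$. Hence $\langle s,x_u-x_v\rangle\ge3\cdot\frac h2\cdot\frac{15}4\theta^2>18$. The same argument applies to $X_v$. Thus, whenever $\|As\|\le\frac15$,

$$s\in X_u\Rightarrow\langle s,w\rangle\ge1,\qquad s\in X_v\Rightarrow\langle s,w\rangle\le-1. \tag{8}$$

*The residual is bounded below on $w^\perp$.* Let $\langle y,w\rangle=0$. Write $Ay=Qy-g$, where $g=\sum_k(p_ku_k+q_kv_k)$ with $p_k,q_k\ge0$. Equations (5) and (6), with $z=z^*$, give $\|g\|\le4\|Ay\|$. Moreover,

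$$\langle Qy,w\rangle=0,\qquad\langle g,u_k-v_k\rangle=\tfrac12(p_k-q_k)\|u_k-v_k\|^2,\qquad|p_k-q_k|\le\|P_{E_k}g\|.$$

By (a) and the Cauchy–Schwarz inequality, $|\langle Ay,w\rangle|\le\frac32\theta\|g\|\le\frac12\|Ay\|$. It follows that

$$\|A^+y\|^2\ge\|Ay\|^2-\beta(y)\|Ay\|+\beta(y)^2\ge\tfrac12\beta(y)^2.$$

Suppose that $\|A^+y\|\le1/500$. Then $\beta(y)\le\sqrt2/500$, so some $s\in X_u\cup X_v$ has $|y-s|\le\sqrt2/500$. For this point, $\|As\|=\|A^+s\|\le(1+67\sqrt2)/500<\frac15$ and $|\langle s,w\rangle|<1$. This contradicts Equation (8). Hence $\|A^+y\|>1/500$ on $w^\perp$.

Now suppose that the last point of the rescaled method has residual at most $1/500$ for every initial guess in $[x_u,x_v]$. Its inner product with $w$ never vanishes, and by Equation (8) it has opposite signs at the two endpoints. So the last point is discontinuous on the segment. Since $67\cdot22\cdot10^{-6}<1/500$, Remark 1 completes the proof. $\square$

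We now show that the exponential bound of Theorem 1 fails on $\mathcal P$. The following continuation method tracks the solution of the variational inequality on a slowly growing ball centered at $x$. This is the Tikhonov path, parametrized by its radius. Let $P$ denote the projection onto the closed unit ball.

---

**Algorithm 1:** Let $x\in H$ and $0<\varepsilon\le1$ be given.

*Step 1.* Set $\kappa=4/\varepsilon$, $\lambda=1/(8\kappa^2)$, $\nu=\lceil1200\kappa^4\rceil$ and $By=P(\kappa Ay)$. Set $e^0=-Bx$ and $k=0$.

*Step 2.* Compute $y^k=x+(k/\nu)e^k$ and $e^{k+1}=P(e^k-\lambda By^k)$.

*Step 3.* Compute $\omega_k=\min_{i\le k}\big[\kappa\|Ay^i\|-2\big]$ and report $\hat x^k=x+\omega_k(y^k-x)$.

*Step 4.* If $k<\nu$, increase $k$ by one and go to Step 2.

---

Let $A\in\mathcal P$. At each point $B$ is a positive multiple of $A$, so $B$ is pseudomonotone. It is also $\kappa$-Lipschitz. Put $\eta=1/(16\kappa)$ and $F(x,r,e)=P(e-\lambda B(x+re))$.

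**Proposition 5.** *Let $0\le r\le1$ and $y=x+re$, with $\|e\|=\|By\|=1$ and $\|By+e\|\le\eta$. Then $\|e-\lambda By\|>1$. Moreover, for all $x',r'$ and all unit vectors $e'$ with $\|e'-e\|\le\eta$,*

$$\|F(x',r',e')-F(x,r,e)\|\le(1-\lambda/4)\|e'-e\|+\lambda\kappa\big(\|x'-x\|+|r'-r|\big). \tag{9}$$

**Proof.** The map $F(\cdot,\cdot,e')$ is $\lambda\kappa$-Lipschitz in each variable, so we may assume that $x'=x$ and $r'=r$. Put $\delta=\|e'-e\|$, $y'=x+re'$, $p=e-\lambda By$ and $p'=e'-\lambda By'$.

Both $\|By+e\|$ and $\|By'+e'\|$ are at most $(\kappa+2)\eta\le\frac14$. Taking inner products with $e$ and $e'$, respectively, gives $\|p\|,\|p'\|\ge1+3\lambda/4$. Consequently,

$$\|Pp-Pp'\|\le\|p-p'\|/(1+3\lambda/4).$$

Since $\langle e,e'-e\rangle=-\delta^2/2$, we have $|\langle By,e'-e\rangle|\le\frac32\eta\delta$. Lemma 3 then yields

$$\langle By'-By,e'-e\rangle\ge-3\kappa\eta\delta^2=-\tfrac3{16}\delta^2,$$

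which is trivial if $r=0$. Hence $\|p-p'\|^2\le(1+3\lambda/8+\lambda^2\kappa^2)\delta^2\le(1+\lambda/4)^2\delta^2$. Finally, $(1+\lambda/4)/(1+3\lambda/4)\le1-\lambda/4$. $\square$

Call an index $k\le\nu$ *regular* if $\kappa\|Ay^i\|>1$ for all $i\le k$. In that case $\|By^i\|=1$ for $i\le k$.

**Proposition 6.** *If $k$ is regular, then $\|e^k\|=\|e^{k+1}\|=1$, $\|By^k+e^k\|\le\eta$ and $\|e^{k+1}-e^k\|\le4\kappa/\nu$. In particular, $\|y^{k+1}-y^k\|\le5\kappa/\nu$ if $k<\nu$.*

**Proof.** For $k=0$ we have $e^1=e^0=-By^0$. Assume the assertion for $k$, and let $k+1$ be regular. By Proposition 5, $e^k-\lambda By^k=(1+\lambda b)e^{k+1}$ for some $b>0$. Thus

$$\|By^k+be^{k+1}\|=\|e^{k+1}-e^k\|/\lambda\le32\kappa^3/\nu.$$

Since $By^k$ and $e^{k+1}$ are unit vectors, $|b-1|$ obeys the same bound. Therefore

$$\|By^{k+1}+e^{k+1}\|\le(64\kappa^3+5\kappa^2)/\nu\le\eta,$$

and Proposition 5 gives $\|e^{k+2}\|=1$. Since $4\kappa/\nu\le\eta$, Equation (9) applies at $(x,k/\nu,e^k)$ and gives

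$$\|e^{k+2}-e^{k+1}\|\le(1-\lambda/4)\,4\kappa/\nu+\lambda\kappa/\nu=4\kappa/\nu.\qquad\square$$

**Theorem 3.** *Let $0<\varepsilon\le1$. Algorithm 1 uses $O(\varepsilon^{-4})$ evaluations and is $\varepsilon$-accurate on $\mathcal P$. For each $A\in\mathcal P$, all its reported points are $85\varepsilon^{-2}$-Lipschitz functions of $x\in H$. Hence $K(\mathcal P,\varepsilon)\le85\varepsilon^{-2}$.*

**Proof.** Let $z\in Z(A)$ with $\|x-z\|\le1$. Suppose that $\nu$ is regular. From $\|y^\nu-z-e^\nu\|\le1$ we get $\langle e^\nu,y^\nu-z\rangle\ge\frac12\|y^\nu-z\|^2$. Hence

$$0\le\langle By^\nu,y^\nu-z\rangle\le\eta\|y^\nu-z\|-\tfrac12\|y^\nu-z\|^2.$$

This gives $\|Ay^\nu\|\le\|y^\nu-z\|\le2\eta<1/\kappa$, a contradiction.

There is therefore a first $k$ with $\kappa\|Ay^k\|\le4$. If $k=0$, then $\hat x^0=y^0$. If $k>0$, then $k-1$ is regular and $\kappa\|Ay^k\|\ge4-5\kappa^2/\nu\ge3$, so $\omega_k=1$ and $\hat x^k=y^k$. In both cases $\|A\hat x^k\|\le\varepsilon$.

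For stability, fix $k$. All quantities in the algorithm are continuous in $x$, so the set $O$ of initial guesses for which $k$ is regular is open. Let $x,x'\in O$ with $4\kappa\|x-x'\|\le\eta$. Equation (9) and induction give

$$\|e^i(x)-e^i(x')\|\le4\kappa\|x-x'\|,\qquad i\le k.$$

Locally on $O$, each $y^i$ with $i\le k$ is thus $(1+4\kappa)$-Lipschitz, and $\omega_k$ is $\kappa(1+4\kappa)$-Lipschitz. So $\hat x^k$ is locally Lipschitz there with constant $(1+\kappa)(1+4\kappa)\le85\varepsilon^{-2}$.

Near any point outside $O$, we have $\omega_k=0$ and $\hat x^k=x$. The local bound therefore holds on all of $H$, and subdividing segments makes it global. $\square$

## 4. Applications

Let $A\in\mathcal Q_0$ and $f(x,y)=\langle Ax,y-x\rangle$. Then $f(x,x)=0$, the function $f(x,\cdot)$ is affine, and Equation (2) holds. Since $A=AP_E$ with $\dim E<\infty$, the bifunction is jointly sequentially weakly continuous. So $f$ satisfies (f1)–(f4) of [2] with $C=H$. It even satisfies the Lipschitz-type condition that [2] avoids:

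$$f(x,y)+f(y,z)-f(x,z)=\langle Ay-Ax,z-y\rangle\ge-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2.$$

One evaluation of $Ax$ determines the whole function $f(x,\cdot)$. Theorems 1 and 2 therefore cover every deterministic variant of the algorithm of [2] that uses a bounded number of these functions, whatever subproblems, linesearches or half-spaces it builds from them. For the original algorithm we obtain the following.

**Corollary 1.** *Consider [2, Algorithm 1] with $C=H$, $S=I$ and fixed parameters $\gamma\in(0,2)$, $\mu\in(0,1)$ and $\lambda_k\in[\rho,1]$, where $\rho>0$. There is $c=c(\gamma,\mu,\rho)>0$ with the following property. For every integer $q\ge1/c$, there are $A\in\mathcal Q_0$ and two initial guesses in $D(A)$, at distance at most $2^{-cq}$, whose $k$th iterates are at least $1/720$ apart for some $k\le q$.*

**Proof.** We use the notation of [2]. Let $A\in\mathcal Q_0$, $x^0\in D(A)$ and $Ax^k\neq0$. Here $z^k=x^k-\mu^{m_k}\lambda_kAx^k$, and the search rule reads $\langle Az^k,Ax^k\rangle\ge\frac\gamma2\|Ax^k\|^2$. It holds as soon as $\mu^{m_k}\le1-\gamma/2$. Hence $\mu^{m_k}\ge\tau:=\mu(1-\gamma/2)$, and $q$ iterations form a method in the sense of Section 2.

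Since $\|Az^k\|\le2\|Ax^k\|$ and $\|u^k-x^{k+1}\|\le\|x^k-x^{k+1}\|$,

$$2\|x^{k+1}-x^k\|\ge\|u^k-x^k\|=\frac{\langle Az^k,x^k-z^k\rangle}{\|Az^k\|}\ge\frac{\gamma\rho\tau}4\|Ax^k\|.$$

By [2, Equations (18) and (19)], $\|x^k-x^0\|\le1$ and $\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2$. Summation gives

$$\min_{1\le k\le q}\|Ax^k\|\le\frac8{\gamma\rho\tau\sqrt q}.$$

Theorem 1 now proves the assertion with $c=(\gamma\rho\tau/16000)^2$. $\square$

**Remark 2.** The limits of the two runs in Corollary 1 are at distance at most $2^{-cq}$, because $P_{Z(A)}$ is nonexpansive. The runs separate and later come together again. There is no conflict with Theorem 1, since its operator depends on the number of steps.

We turn to fixed points. The estimate for pseudocontractions used in [2] comes from work on quasi-pseudocontractive operators [17], for which the defining inequality is required only when one of the two points is a fixed point. Passing to that class has the same cost.

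**Corollary 2.** *Theorems 1 and 2 hold for the residual $\|y-Sy\|$ and methods that evaluate $S$, on the class of 2-Lipschitz quasi-nonexpansive operators $S:H\to H$. In particular, they hold for 2-Lipschitz quasi-pseudocontractive operators.*

**Proof.** For $A\in\mathcal Q_0$, put $S=I-A$. Then $\mathrm{Fix}(S)=Z(A)$ and $\|Sy-z\|^2\le\|y-z\|^2-\|y-Sy\|^2$ for $z\in\mathrm{Fix}(S)$. Evaluating $S$ is equivalent to evaluating $A$. $\square$

If instead $S:H\to H$ is an $L$-Lipschitz pseudocontraction with a fixed point, then $(I-S)/(1+L)\in\mathcal P$, and Theorem 3 applies.

## 5. Conclusions

For unconstrained Lipschitz problems in an infinite-dimensional Hilbert space, Equations (1) and (2) support the same convergence proofs but allow very different stability. Under Equation (2), the least sensitivity of an $\varepsilon$-accurate deterministic method is $\exp(\Theta(\varepsilon^{-2}))$, however many evaluations are prescribed, and a single continuous output cannot guarantee residual $10^{-6}$. Under Equation (1), sensitivity $O(\varepsilon^{-2})$ is attainable with a list of iterates.

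We leave open the exact order of $K(\mathcal P,\varepsilon)$. It also remains to decide whether polynomial sensitivity is attainable for common solutions of a fully pseudomonotone problem and a pseudocontractive fixed point problem.
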